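# On the Size of Time-Dependent Formulations: the Dynamic Program Is Essentially Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine, up to a factor $2^{o(n)}$, the size that a linear programming relaxation of the time-dependent traveling salesman problem (TDTSP) needs in order to have a bounded gap. The classical dynamic program gives an exact model with at most $2^n n^2$ inequalities. We show that, for fixed $\varepsilon>0$ and $\rho\ge1$ and large $n$, every cost-independent relaxation with at most $2^{(1-\varepsilon)n}$ inequalities has an integrality gap larger than $\rho$. In particular, the extension complexity of the TDTSP polytope is $2^{n-o(n)}$. The instances have 0/1 costs, not required to be metric, and a number of time periods that depends only on $\varepsilon$ and $\rho$. More generally, approximating within a constant factor the subproblem in which the nodes of a set $K$ are visited exactly once requires $2^{(1-o(1))|K|}$ inequalities.

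## 1 Introduction

In this paper we ask how far time-dependent formulations can be strengthened before they become as large as the dynamic program.

Consider the complete directed graph on $V=\{1,\dots,n\}$, with node 1 as the depot. In the TDTSP, using arc $(i,j)$ as the $h$-th arc of the tour costs $c^h_{ij}$, and a cheapest tour is sought. The asymmetric traveling salesman problem (ATSP) is the case where the costs do not depend on $h$.

The formulation of Picard and Queyranne [15] rests on the subproblem of finding a closed walk with $n$ arcs. Godinho, Gouveia and Pesneau [9] also require the walk to visit a given node exactly once. This doubles the underlying layered graph, and coupling these subproblems gives a compact model with very small observed gaps. Abeledo et al. [1] strengthen the model of [15] with facets of the TDTSP polytope. Requiring a whole set $K$ of nodes to be visited exactly once, an idea familiar from labeling algorithms [4], multiplies the graph by $2^{|K|}$. When $K$ contains all nodes but the depot, we reach the dynamic program of Bellman [3] and Held and Karp [11].

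One might hope that other variables, or a better coupling, would give the same strength with a smaller exponent. We will show that this is impossible, even if any constant factor may be lost in the bound.

Earlier lower bounds fall into two classes. Those in the first class are sharp but restrict the model. For instance, Jerrum and Snir [12] show that the dynamic program is optimal among $(\min,+)$ circuits.

Those in the second class hold for all linear programs, in the framework of Yannakakis [20], but do not identify the base of the exponential. Fiorini et al. [8] prove $2^{\Omega(\sqrt n)}$ for the TSP polytope, and Rothvoss [17] proves $2^{\Omega(n)}$ by way of perfect matchings. Braun and Pokutta [5] extend the matching bound to shifted slack matrices. By charging every second arc, their result gives a $2^{\Omega(n)}$ bound for TDTSP relaxations with a fixed gap. Recently, $2^{\Omega(n)}$ bounds were obtained for semidefinite formulations of matching [13] and, by Pelleriti and Pokutta [14], for close approximations of the metric TSP. Matchings cannot give the base 2, since their polytope has a formulation of size $2^{n/2+o(n)}$ [7]. As far as we know, the sharp base had not been determined for any traveling salesman polytope.

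Our proof borrows several ideas:

- a parity obstruction and the restriction to a small random part of the instance, from Rothvoss [17] and Razborov [16];
- the conditioning on the rest of the instance, from Barak et al. [2];
- the approximation of a factorization by nonnegative functions of few coordinates, from [6, 10];
- a moment argument for large Fourier coefficients, as in Shkredov [18].

The difficulty is to lose no constant factor in the exponent, while using costs that involve only two consecutive nodes.

Section 2 describes the models and states the main result. Section 3 presents the instances and reduces the result to a statement on nonnegative factorizations. Section 4 gives four auxiliary results, which are used in Section 5 to prove that statement. Section 6 concludes the paper.

## 2 Circuit based formulations

### 2.1 A generic relaxation

An *$n$-circuit* is a walk $v_0,v_1,\dots,v_n$ in which $v_h=1$ exactly when $h\in\{0,n\}$. It is represented by binary variables $z^h_{ij}$ indicating whether $(v_{h-1},v_h)=(i,j)$. For $K\subseteq V\setminus\{1\}$, an *$n$-circuit$(K)$* is an $n$-circuit visiting each node of $K$ exactly once, and $\mathrm{opt}_K(c)$ is the least cost of one. The tours are the $n$-circuits$(V\setminus\{1\})$.

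A *relaxation* P is a finite system of linear equations and inequalities, in $z$ and any additional variables, such that every tour extends to a feasible solution. The system does not depend on the costs. Its *size* is its number of inequalities, bounds on variables included. We write $v(\mathrm P,c)$ for the infimum of $c\cdot z$ over P. No assumption is made on symmetry or on the coefficients.

The costs have *$p$ periods* if the positions $1,\dots,n$ can be split into $p$ intervals, on each of which $c^h_{ij}$ does not depend on $h$. We write $[k]=\{1,\dots,k\}$, and logarithms are in base 2.

### 2.2 $n$-Circuit$(K)$-based formulations

Consider the layered graph with nodes $(i,h,K')$, where $K'\subseteq K$. There is an arc from $(i,h-1,K')$ to $(j,h,K'\cup(\{j\}\cap K))$ whenever $j\ne i$, $j\notin K'$, and $j=1$ exactly if $h=n$. The paths from $(1,0,\emptyset)$ to $(1,n,K)$ correspond to the $n$-circuits$(K)$.

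The graph is acyclic, so the unit flows between these two nodes are the convex combinations of paths. If $K=V\setminus\{1\}$, only nodes with $|K'|=h$ are needed for $h<n$. Thus, we have

**Proposition 2.1** *There is a relaxation of size at most $2^{|K|}n^3$ whose bound is $\mathrm{opt}_K(c)$ for every $c$. For $K=V\setminus\{1\}$, size $2^nn^2$ is sufficient.*

Our main result is a matching lower bound.

**Theorem 2.2** *For every $\varepsilon\in(0,1)$ and $\rho\ge1$ there are integers $p$ and $n_0$ with the following property. Let $K\subseteq V\setminus\{1\}$ with $|K|\ge n_0$, and let P be a relaxation of size at most $2^{(1-\varepsilon)|K|}$. Then there are 0/1 costs $c$ with $p$ periods such that*
$$\mathrm{opt}_K(c)\ge1\qquad\text{and}\qquad v(\mathrm P,c)<1/\rho .$$

Combining the two statements we obtain

**Corollary 2.3** *For each fixed $\rho\ge1$, the least size of a TDTSP relaxation with integrality gap at most $\rho$ on all nonnegative costs is $2^{n-o(n)}$. The extension complexity of the TDTSP polytope is also $2^{n-o(n)}$.*

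## 3 A family of instances with few periods

### 3.1 Labelings and plans

Let $Q\ge2$ be a power of 2, let $b,C,m$ be positive integers, and let $X$ be an ordered set of $mb$ nodes.

A *labeling* $\ell=(u,\sigma)$ gives each $v\in X$ a weight $u(v)\in\mathbb Z_Q$ and a vector of states $\sigma_v=(\sigma(v,t))_{t\in[C]}\in\mathbb Z_Q^C$. We write $u(e)=\sum_{v\in e}u(v)$.

A *block* is a pair $(e,t)$, where $e\subseteq X$ has $b$ nodes and $t\in[C]$ is its *type*. It is *consistent* with $\ell$ if
$$\sigma(v,t)=\sum_{v'\in e,\ v'<v}u(v')\qquad\text{for all }v\in e. \tag{1}$$
It is *clean* if, in addition, $u(e)=0$.

A *plan* $M$ is a set of $m$ blocks whose node sets partition $X$. We let $\mathrm{def}(\ell,M)$ denote the number of its blocks that are not clean. The following result is proved in Section 5.

**Proposition 3.1** *Let $\varepsilon,\lambda\in(0,1)$. There are $Q,b,C$ such that the following holds for all large $m$. Let $\mathcal M$ contain at least half of all plans. Let $F(\ell,M)=\sum_{r=1}^RA_r(\ell)B_r(M)$, with all $A_r,B_r\ge0$, and assume that*

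1. *$F(\ell,M)\le(b+1)\,\mathrm{def}(\ell,M)$ for all $\ell$ and $M$;*
2. *$F(\ell,M)=(\mathrm{def}(\ell,M)-\lambda)\,\mathbf 1[M\in\mathcal M]$ whenever $u(X)=Q/2$ and all blocks of $M$ are consistent with $\ell$.*

*Then $R>2^{(1-\varepsilon)mb}$.*

### 3.2 Obtaining Theorem 2.2

Take $Q,b,C$ from Proposition 3.1, applied with $\varepsilon/3$ and $\lambda=1/(\rho+1)$. Let $m=\lfloor(1-\varepsilon/3)|K|/b\rfloor$ and choose $X\subseteq K$ with $mb$ nodes. Split $\{1,\dots,n-1\}$ into $C$ consecutive intervals of length at least $\lfloor(n-1)/C\rfloor$. Let $t(h)$ be the index of the interval containing $h$, with $t(0)=1$ and $t(n)=C$.

**The costs.** Consider a labeling with $u(X)=Q/2$, and extend $u$ and $\sigma$ by zero outside $X$. Define $c=c(\ell)$ by
$$c^h_{ij}=\begin{cases}0&\text{if }\sigma(i,t(h-1))+u(i)=\sigma(j,t(h)),\\1&\text{otherwise.}\end{cases} \tag{2}$$
These costs have $p=2C-1$ periods. If an $n$-circuit$(K)$ had cost zero, adding the equalities in (2) along it would give $u(X)=0$. Hence $\mathrm{opt}_K(c)\ge1$.

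**The tours.** Let $\mathcal M$ be the set of plans in which the blocks of each type contain at most $\lfloor(n-1)/C\rfloor$ nodes in total. The types in a uniform plan are independent and uniform, and $mb\le(1-\varepsilon/3)(n-1)$. By the law of large numbers, $\mathcal M$ contains at least half of the plans when $|K|$ is large.

For $M\in\mathcal M$ we build a tour as follows. The blocks of type $t$ are placed one after another in the $t$-th interval, each in increasing order. The nodes outside $X\cup\{1\}$ fill the remaining places.

By (1) and (2), an arc of this tour has cost zero unless it meets a block that is not clean. Each block meets $b+1$ arcs. If all blocks are consistent, the arcs of cost one are exactly those leaving the blocks with $u(e)\ne0$.

**The factorization.** Suppose that $v(\mathrm P,c(\ell))\ge\lambda$ for all these labelings. By linear programming duality, on the feasible set of P the function $c(\ell)\cdot z-\lambda$ is a nonnegative combination of the constant 1 and the slacks of the inequalities of P.

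Let $A_r(\ell)$ be the multipliers. Let $B_r(M)$ be the values of the constant and of the slacks at a fixed extension of the tour of $M$. Set $A_r(\ell)=0$ if $u(X)\ne Q/2$, and $B_r(M)=0$ if $M\notin\mathcal M$. Both assumptions of Proposition 3.1 hold, and so
$$\mathrm{size}(\mathrm P)+1>2^{(1-\varepsilon/3)mb}\ge2^{(1-2\varepsilon/3)|K|-b}.$$
For large $|K|$, this contradicts the assumed size of P. Thus, Theorem 2.2 follows from Proposition 3.1.

## 4 Auxiliary results

The first two results explain the base 2. Proposition 4.1 says that the slack cannot be approximated by nonnegative terms that each inspect fewer than half of the blocks. Proposition 4.2 says, roughly, that inspecting half of the blocks costs one bit per node.

### 4.1 Functions of fewer than half of the coordinates

**Proposition 4.1** *Let $0<\tau<1/2$ and $\lambda>0$. There are $s_0\ge1$ and $\eta\in(0,1)$ such that, for all large $k$, no nonnegative functions $f_T$ satisfy*
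$$\Big|\sum_{T\subseteq[k],\ |T|\le\tau k}f_T(S\cap T)-(|S|-\lambda)\Big|\le\eta \tag{3}$$
*for all $S\subseteq[k]$ of odd size at most $s_0$.*

**Proof.** Otherwise, (3) has solutions along a sequence with $s_0\to\infty$, $\eta\to0$ and $k\to\infty$. By enlarging the sets $T$, we may assume that $|T|=\lfloor\tau k\rfloor$. Let $\alpha_j$ be the sum over $T$ of the mean of $f_T$ on the $j$-subsets of $T$.

Average (3) over the sets $S$ of a fixed odd size $s$. The distribution of $|S\cap T|$ tends to a binomial one. Hence each $\alpha_j$ stays bounded, and a subsequence gives limits $\alpha_j\ge0$ such that
$$G(s):=\sum_{j=0}^s\binom sj\tau^j(1-\tau)^{s-j}\alpha_j=s-\lambda\qquad\text{for all odd }s.$$
Since $G(s+1)\ge(1-\tau)G(s)$, we have $G(s)=O(s+1)$ for all $s$. Exchanging sums of nonnegative terms, for real $y>1$ we obtain
$$\sum_{j\ge0}\frac{\alpha_j\tau^j}{(y-1+\tau)^{j+1}}=\sum_{s\ge0}\frac{G(s)}{y^{s+1}}<\infty .$$
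The sequence $j/\tau-\lambda$, used in place of $\alpha_j$, gives $s-\lambda$ for every $s$. Therefore
$$\Gamma(y)=\sum_{j\ge0}\frac{(\alpha_j-j/\tau+\lambda)\tau^j}{(y-1+\tau)^{j+1}}$$
is analytic outside the disc $\mathbb D=\{|y-1+\tau|\le\tau\}$, and equals $\sum_s(G(s)-s+\lambda)y^{-s-1}$ for $|y|>1$. Only even $s$ contribute, so $\Gamma(y)=-\Gamma(-y)$ for $|y|>1$.

As $\tau<1/2$, the discs $\mathbb D$ and $-\mathbb D$ are disjoint. The identity holds on the connected complement of their union, and $-\Gamma(-y)$ extends $\Gamma$ across $\mathbb D$. We obtain an entire function vanishing at infinity, which is zero by Liouville's theorem. The first coefficient then gives $\alpha_0=-\lambda<0$, a contradiction. □

### 4.2 Large Fourier coefficients

Let $W$ be a set of $w$ nodes and let $\chi(x)=\exp(2\pi\sqrt{-1}\,x/Q)$. For a function $g$ on $\mathbb Z_Q^W$, put $\hat g(\zeta)=\mathbb E_u[g(u)\chi(\zeta\cdot u)]$, with $u$ uniform. For $\psi:W\to[k]$ and $\xi\in\mathbb Z_Q^k$, let $\xi\circ\psi$ be the vector $(\xi_{\psi(v)})_{v\in W}$.

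We say that $\psi$ is *tame* for $g$ if there is a set $J\subseteq[k]$, with $|J|\ge(1+\gamma)k/2$, such that every $\xi$ with $|\hat g(\xi\circ\psi)|\ge w^{-2}$ has constant parity on $J$. Here $\gamma$ is the parameter of the next statement.

**Proposition 4.2** *Let $0<\gamma<1/12$, $\delta=\gamma^2/4$, $D\ge1$, and $Q=2^L$ with $(L-1)\delta/2\ge D+3$. Let $k$ be large in terms of $\gamma$, and $w$ large in terms of all these parameters. If $0\le g\le2^{(D+2)w}$ and $\mathbb E g\le1$, then at most $2^{-(1-7\gamma)w}k^w$ maps $\psi$ are not tame for $g$.*

Note that $Q$ does not depend on $k$.

**Proof.** Suppose that there are more such maps. The set $\Xi=\{\xi:|\hat g(\xi\circ\psi)|\ge w^{-2}\}$ takes at most $2^{Q^k}$ values. Thus a family $\mathcal B$ of at least $2^{-(1-6\gamma)w}k^w$ of these maps shares the same $\Xi$.

Call $j,j'\in[k]$ equivalent if $\xi_j-\xi_{j'}$ is even for all $\xi\in\Xi$. Every class has fewer than $(1+\gamma)k/2$ elements.

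**1. Finding two inequivalent values that are often both likely.** Draw $\psi$ uniformly from $\mathcal B$ and reveal it node by node. Let $U_v$ be the set of values of $\psi(v)$ that have probability at least $k^{-2}$, given the earlier values.

The other values have total probability at most $1/k$. For large $k$, the entropy of this conditional distribution is therefore at most $\log|U_v|+\gamma$. The chain rule gives
$$\frac1w\sum_v\mathbb E\log(|U_v|/k)\ge-1+5\gamma .$$
Since $\log(1/2+\gamma)\le-1+3\gamma$, the expected number of nodes with $|U_v|\ge(1/2+\gamma)k$ is at least $2\gamma w$. Each such set $U_v$ contains at least $\gamma k^2/4$ ordered inequivalent pairs.

Hence, for some inequivalent $j,j'$, the expected number of nodes with $j,j'\in U_v$ is at least $2\delta w$. Call such a node *free*, and call $\psi$ *rich* if it has at least $\delta w$ free nodes. Then $\Pr[\psi\text{ is rich}]\ge\delta$. Fix $\xi\in\Xi$ with $\xi_j-\xi_{j'}$ odd.

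**2. A lower bound on a moment.** Choose $\alpha(\psi)$ of modulus one so that $\alpha(\psi)\hat g(\xi\circ\psi)$ is positive, and let
$$\Phi(u)=\mathbb E_\psi\big[\mathbf 1[\psi\text{ is rich}]\,\alpha(\psi)\,\chi((\xi\circ\psi)\cdot u)\big].$$
Then $\mathbb E[g|\Phi|]\ge\delta w^{-2}$. By Hölder's inequality and $\mathbb Eg\le1$, every positive integer $q$ satisfies
$$(\delta w^{-2})^{2q}\le\mathbb E[g|\Phi|^{2q}]\le2^{(D+2)w}\,\mathbb E|\Phi|^{2q}. \tag{4}$$

**3. An upper bound on the moment.** By orthogonality, $\mathbb E|\Phi|^{2q}$ is at most the probability that independent copies $\psi_1,\dots,\psi_{2q}$ are all rich and satisfy
$$\sum_{a=1}^{2q}(-1)^a\xi_{\psi_a(v)}=0\qquad\text{for all }v\in W. \tag{5}$$
If all copies are rich, at least $\delta w/2$ nodes are free in at least $\delta q$ copies. Reveal the copies together, node by node. Whether $v$ is such a node is known before its values are revealed.

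At such a node, at least $\delta q$ of the conditionally independent variables $\xi_{\psi_a(v)}$ take each of the values $\xi_j,\xi_{j'}$ with probability at least $k^{-2}$. The odd number $\xi_j-\xi_{j'}$ generates $\mathbb Z_Q$. So every nontrivial character of each of these variables has a mean of modulus at most some $c_0=c_0(k,Q)<1$.

By Fourier inversion, (5) holds at $v$ with conditional probability at most $1/Q+c_0^{\delta q}$. This is at most $2/Q$ for a suitable $q$ independent of $w$. It follows that
$$\mathbb E|\Phi|^{2q}\le(2/Q)^{\delta w/2}\le2^{-(D+3)w}.$$
Now (4) gives $(\delta w^{-2})^{2q}\le2^{-w}$, which is false for large $w$. □

### 4.3 Two probability estimates

**Proposition 4.3** *For each $x\in[R]$, let $\mathcal E_{x,1},\dots,\mathcal E_{x,N}$ be events that, conditionally on some random variable, are independent and have probability at most $\varphi\in(0,1)$. Then any random index $r\in[R]$ satisfies*
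$$\frac1N\sum_{a=1}^N\Pr[\mathcal E_{r,a}]\le\frac{1+(\log R)/N}{\log(1/\varphi)}.$$

**Proof.** Let $Z_x$ count the events $\mathcal E_{x,a}$ that occur. Then $\mathbb E\varphi^{-Z_x}\le2^N$, so $\mathbb E\varphi^{-Z_r}\le R2^N$. Take logarithms and use Jensen's inequality. □

This estimate loses a constant factor in the exponent, and the next one avoids the loss. Let $\mathcal L$ be a set of $k$-tuples over a finite set $\mathcal O$. For $\mathcal Z\subseteq\mathcal O$, let $\mathcal L_{\mathcal Z}$ consist of the tuples that can be turned into a member of $\mathcal L$ by replacing at most $\lceil k^{2/3}\rceil$ entries with elements of $\mathcal Z$.

**Proposition 4.4** *Let $\gamma,\eta\in(0,1)$. For every large $k$ there is $N_0=N_0(\gamma,\eta,k)$ with the following property. Let $O_1,\dots,O_m$, with $m\ge k^2$, be distinct random elements of $\mathcal O$ whose joint distribution is invariant under permutations. Form $N=\lfloor m/k\rfloor$ disjoint consecutive $k$-tuples. Assume that, for each $\mathcal Z$ with $|\mathcal Z|\le N_0$, any $j$ of these tuples all lie in $\mathcal L_{\mathcal Z}$ with probability at most $\varphi^j$, where $\varphi\le1$.*

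*Then the probability that $\mathcal L$ contains at least a fraction $\eta$ of the $k$-tuples of distinct elements of $\{O_1,\dots,O_m\}$ is at most*
$$2(|\mathcal O|+1)^{N_0}\,2^m\,\varphi^{(1-\gamma)N}.$$

**Proof.** Fix a set $\Omega$ of $m$ elements for which the fraction is at least $\eta$. At least half of the tuples in $\Omega^k$ have distinct entries, so $\mathcal L$ has density at least $\eta/2$ in $\Omega^k$.

Fill an array of $N_1$ rows and $k$ columns with independent uniform elements of $\Omega$. A point of $[N_1]^k$ selects one entry in each column. Let $\mathcal A$ be the set of points that select a member of $\mathcal L$.

Points with no common coordinate select independent tuples. Thus the density of $\mathcal A$ has mean at least $\eta/2$ and variance at most $k/N_1$. For large $N_1$, it is at least $\eta/4$ with probability at least $1-\gamma/8$.

We use the following concentration inequality [19, Section 2.1]. In a product of $k$ probability spaces, the points at Hamming distance at least $d$ from a set $\mathcal A$ have measure at most $\exp(-d^2/k)/\Pr[\mathcal A]$.

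For large $k$, a uniform point is therefore within distance $\lceil k^{2/3}\rceil$ of $\mathcal A$ with overall probability at least $1-\gamma/4$. By symmetry, the same holds for the point selecting the first row. Fixing the other rows suitably, we find a set $\mathcal Z$ of at most $N_0=kN_1$ elements such that $\mathcal L_{\mathcal Z}$ misses at most a fraction $\gamma/4$ of $\Omega^k$. It then misses at most a fraction $\gamma/2$ of the tuples with distinct entries.

Given $\{O_1,\dots,O_m\}=\Omega$, the order is uniform. By Markov's inequality, with probability at least $1/2$, at least $(1-\gamma)N$ of the consecutive tuples lie in $\mathcal L_{\mathcal Z}$. For each fixed $\mathcal Z$, this event has unconditional probability at most $2^m\varphi^{(1-\gamma)N}$. Summing over $\mathcal Z$ gives the result. □

## 5 Bounding the number of terms

In this section we prove Proposition 3.1. We assume that $R\le2^{(1-\varepsilon)mb}$ and construct functions satisfying (3). Put
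$$\gamma=\varepsilon/12,\qquad\tau=(1-\gamma)/2,\qquad D=1+\lceil6/\gamma\rceil,$$
and choose $Q=2^L$ as in Proposition 4.2. Take $s_0$ and $\eta$ from Proposition 4.1, and let $\eta'=\eta/(32s_0)$.

We then choose $k$, $b$, a threshold $\Lambda$, $C$ and $m$, in this order, each sufficiently large in terms of all earlier parameters. We write $w=kb$.

### 5.1 Restricting to a window

Order the blocks of a plan as $E_j=(e_j,t_j)$, $j\in[m]$. The first $k$ blocks form the *window* $E=(E_1,\dots,E_k)$, with node set $W$. Let $I_1$ be the next $\lceil\gamma m\rceil$ indices and $I_2$ the remaining ones. Their node sets are $X_1$ and $X_2$.

A *pattern* is a set $S\subseteq[k]$ of odd size at most $s_0$. Let $\Pr_S$ be the uniform distribution on the pairs of a labeling and an ordered plan such that

- all blocks are consistent;
- $u(e_j)=Q/2$ for $j\in S$, and $u(e_j)=0$ for all other $j\in[m]$.

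Every plan admits the same number of labelings, so the plan is uniform. If $\mu\ge1/2$ is the fraction of plans in $\mathcal M$, then $\mathbb E_SF=\mu(|S|-\lambda)$.

We also draw an index $r$, with probability $A_r(\ell)B_r(M)/F(\ell,M)$. When $F=0$ we take $r=1$.

The *context* $\omega$ consists of $W$, the set of blocks $\{E_j:j\in I_1\}$, and the labels on $X_2$. The distribution of $(\omega,E)$ does not depend on $S$. For each $r\in[R]$, define the following two functions.

- For a labeling $\ell_W$ of $W$, let $a_{r,\omega}(\ell_W)$ be the mean of $A_r$ over all labels on $X_1$ that make the blocks of $I_1$ clean. The other labels are given by $\ell_W$ and $\omega$. This also makes sense for contexts of probability zero.
- Let $\beta_{r,\omega}(E)=\mathbb E_S[B_r\mid\omega,E]$. This is an average over the blocks of $I_2$, and does not depend on $S$.

Given $\omega$, $E$ and $\ell_W$, the labels on $X_1$ and the blocks of $I_2$ are independent. Thus
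$$\mathbb E_{\omega,E}\sum_r\beta_{r,\omega}(E)\,\langle a_{r,\omega}\rangle_{E,S}=\mu(|S|-\lambda), \tag{6}$$
where $\langle\cdot\rangle_{E,S}$ is the mean over the labelings of $W$ that are consistent with $E$ and have the block weights prescribed by $S$.

Moreover, for an arbitrary $\ell_W$, the left-hand side of (7) below is an average of $F$ over pairs in which all blocks outside the window are clean. The first assumption of Proposition 3.1 gives
$$\sum_r\beta_{r,\omega}(E)\,a_{r,\omega}(\ell_W)\le k(b+1)\le2w. \tag{7}$$

### 5.2 Splitting the terms into pieces

Fix $r$ and $\omega$, and write $a=a_{r,\omega}$. Averages of $a$ and of functions derived from it are over uniform labelings $(u,\sigma)$ of $W$. A subscript indicates that only those variables are averaged. Let $\bar a=\mathbb Ea$. None of the following definitions involves $S$.

A weight vector $u$ is *peaked* if $\mathbb E_\sigma a(u,\sigma)>2^{Dw}\bar a$. By Markov's inequality, at most a fraction $2^{-Dw}$ of the vectors are peaked.

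A node $v\in W$ is *exposed* at $(u,\sigma)$ if $a(u,\sigma)>\Lambda\,\mathbb E_{\sigma_v}a$. For $Y\subseteq W$, let
$$a_Y=a\cdot\mathbf 1[u\text{ is not peaked and the set of exposed nodes is }Y].$$

Let $\theta=w^{-2}(2Q)^{-w}$. A type $t$ is *influential* if, for some $Y$, some $v\in W\setminus Y$ and some nonzero $x\in\mathbb Z_Q$,
$$\mathbb E\,\big|\mathbb E_{\sigma_v}[a_Y\,\chi(x\sigma(v,t))]\big|>\theta\bar a. \tag{8}$$
For $v\notin Y$ we have $\mathbb E_{\sigma_v}a_Y^2\le\Lambda(\mathbb E_{\sigma_v}a)^2$. Apply Bessel's inequality in $\sigma_v$ and then the triangle inequality for the Euclidean norm. This shows that the squares of the left-hand sides of (8), summed over $t$ and $x$, total at most $\Lambda\bar a^2$. Thus there are at most
$$\Delta=2^ww\Lambda/\theta^2$$
influential types. Note that $\Delta$ does not depend on $C$.

Now consider a window $E$, and let $\psi(v)=j$ for $v\in e_j$. For $H\subseteq[k]$, let $\kappa_H$ be $Q^{b|H|}$ times the indicator that the blocks $E_j$, $j\in H$, are consistent. Its mean is one. Define
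$$g_{Y,H}(u)=\mathbb E_\sigma[a_Y\kappa_H],\qquad\nu_{Y,H}=\mathbb Eg_{Y,H}+2^{-w}\bar a. \tag{9}$$
These depend on $E$ only through the blocks indexed by $H$.

A *piece* is a quadruple $(r,\omega,Y,E)$, and its *mass* is $\Pr[\omega,E]\,\beta_{r,\omega}(E)$. For a piece we take
$$H=\{j\in[k]:e_j\cap Y\ne\emptyset\text{ or }t_j\text{ is influential}\}$$
and abbreviate (9) to $g$ and $\nu$. The piece is *regular* if $\psi$ is tame for $g/\nu$. When $\bar a=0$ we read $g/\nu$ as zero, so that every map is tame.

**Proposition 5.1** *For each regular piece there are $T\subseteq[k]$ with $|T|\le\tau k$ and a nonnegative function $f$ such that, for all patterns $S$,*
$$|\langle a_Y\rangle_{E,S}-f(S\cap T)|\le2Q^kw^{-2}\nu .$$
*The sum of mass times $\nu$ over all pieces is at most $2w(2^k+1)$.*

**Proof.** Write $\xi(S)=\sum_{j\in S}\xi_j$. Expanding the conditions on the block weights in characters, we obtain
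$$\langle a_Y\rangle_{E,S}=\sum_{\xi\in\mathbb Z_Q^k}(-1)^{\xi(S)}\,\mathbb E\big[a_Y\,\kappa_H\,\kappa_{[k]\setminus H}\,\chi((\xi\circ\psi)\cdot u)\big].$$
Expanding the conditions (1) in the same way writes $\kappa_{[k]\setminus H}$ as a sum of $Q^{w-b|H|}$ characters, one of which is constant.

Every other character has a factor $\chi(x\sigma(v,t_j))$ with $x\ne0$, $v\notin Y$ and $t_j$ not influential. Its remaining factors, and $\kappa_H\le Q^{b|H|}$, do not depend on $\sigma_v$. Since (8) fails, each expectation above differs from $\hat g(\xi\circ\psi)$ by at most $Q^w\theta\bar a\le w^{-2}\nu$.

Replace the expectations by these coefficients, and delete the terms with $|\hat g(\xi\circ\psi)|<w^{-2}\nu$. The total error is at most $2Q^kw^{-2}\nu$.

Let $J$ be given by tameness and let $T=[k]\setminus J$. Each remaining $\xi$ has constant parity on $J$. As $|S|$ is odd, $(-1)^{\xi(S)}$ depends only on $S\cap T$. We take for $f$ the positive part of the real part of the remaining sum. This does not increase the error, because $\langle a_Y\rangle_{E,S}\ge0$.

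For the last claim, fix $(r,\omega,E)$ and note that
$$\sum_Y\nu\le\bar a+\sum_{H'\subseteq[k]}\mathbb E[a\kappa_{H'}].$$
Multiply by $\beta_{r,\omega}(E)$, sum over $r$, and apply (7) to each of the $2^k+1$ terms. □

### 5.3 Most pieces are regular

**Proposition 5.2** *Let $S$ be a pattern. Under $\Pr_S$, with probability at least $1-8\eta'$, the vector $u|_W$ is not peaked and the piece $(r,\omega,Y,E)$ is regular, where $Y$ is the set of nodes exposed at $\ell|_W$.*

**Proof.** Call the $k'=k-|S|$ blocks indexed by $[k]\setminus S$ *hidden*. It is sufficient to show that each of the following events has probability at most $2\eta'$:

1. a node of a hidden block is exposed;
2. a hidden block has an influential type;
3. $u|_W$ is peaked;
4. $\psi$ is not tame for $g_{Y,H}/\nu_{Y,H}$, for some $Y\subseteq\bigcup_{j\in S}e_j$ and some $H\subseteq S$.

Indeed, if the first two events fail, the sets $Y$ and $H$ of the piece are among those considered in the fourth.

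The *first pool* consists of the hidden blocks and those of $I_1$. The *second pool* consists of the hidden blocks and those of $I_2$. Any $k'$-tuple of distinct blocks of a pool may take the place of the hidden blocks, with the rest of that pool taking the indices $I_1$ or $I_2$, respectively.

Each event is thereby defined for every tuple and every fixed value of $r$. For the random index $r$, its probability is the same for all tuples, because $\Pr_S$ is invariant under permutations of the indices outside $S$.

The first pool can be cut into at least $\gamma m/k$ disjoint tuples, and the second into at least $(1-2\gamma)m/k$. Below, $d=\lceil k^{2/3}\rceil$, and $N_0$ is the constant of Proposition 4.4 for $\gamma$, $\eta'$ and $k'$. It does not depend on $b$.

**1. Exposed nodes.** Condition on the ordered plan and on the labels outside the first pool. This fixes the context of every tuple of that pool. For fixed $r$, the events for disjoint tuples are independent.

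Given all labels except $\sigma_v$, the vector $\sigma_v$ is uniform on a fraction $1/Q$ of its values. At most a fraction $1/\Lambda$ of all values make $v$ exposed. Hence each event has probability at most $wQ/\Lambda$.

Proposition 4.3 gives the bound $(1+w/\gamma)/\log(\Lambda/(wQ))$, which is at most $2\eta'$ for large $\Lambda$.

**2. Influential types.** The number of types consistent with the node set of a given block is $1+\mathrm{Bin}(C-1,Q^{-b})$. For large $C$, with probability at least $1-\eta'$, it is at least $C/(2Q^b)$ for every hidden block. It remains to consider the event that a hidden block has this many consistent types and that its type is influential.

Condition on the labeling, on all sets $e_j$, and on the types outside the second pool. This fixes the context of every tuple of that pool. The types in the pool are independent, each uniform among the consistent ones.

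For fixed $r$, the events for disjoint tuples are thus independent and have probability at most $2kQ^b\Delta/C$. Proposition 4.3 gives the bound $(1+2w)/\log(C/(2kQ^b\Delta))$, which is at most $\eta'$ for large $C$.

**3. Peaked weights.** Condition on the first pool as an unordered set of blocks, on the other blocks, and on the labels outside the pool. Fix a value of $r$. We apply Proposition 4.4 to the objects $(E_j,u|_{e_j})$ of the pool, with $\mathcal L$ the set of tuples for which the event occurs. The number of possible objects is polynomial in $m$.

Fix $\mathcal Z$ and the order of the blocks. The consecutive tuples are then independent. For one tuple, there are at most $(N_0+1)^k$ ways to choose the replaced entries and their replacements. Each admissible choice fixes a window and a context.

The weights on the retained blocks are uniform on at least $Q^{(b-1)(k'-d)}\ge Q^{w-(s_0+d)b-k}$ vectors, and the other weights of that window are fixed. At most $2^{-Dw}Q^w$ vectors are peaked. So the tuple lies in $\mathcal L_{\mathcal Z}$ with probability at most
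$$(N_0+1)^kQ^{(s_0+d)b+k}\,2^{-Dw}\le2^{-(D-1)w},$$
since $d=o(k)$ and $b$ is large.

Apply Proposition 4.4 and sum over the $R$ values of $r$. The probability that the event occurs for at least a fraction $\eta'$ of the tuples is at most
$$R\,m^{O(1)}2^m\,2^{-(D-1)(1-\gamma)\gamma mb}\le m^{O(1)}2^{m-2mb}.$$
This tends to zero as $m\to\infty$. The probability of the event equals the expected fraction of tuples for which it occurs, so it is at most $2\eta'$ for large $m$.

**4. Maps that are not tame.** Condition on the blocks indexed by $S\cup I_1$ and on their labels. Let $X'$ be the node set of the second pool and $m'$ its number of blocks. The event for a tuple depends only on $r$, the labels on $X'$, and the node sets in the tuple. We may therefore forget the types in the pool.

We compare $\Pr_S$ with the distribution $\Pr^*$ in which the labels on $X'$ and the ordered partition of $X'$ into $b$-sets are uniform and independent. Let $\Theta(e)$ be $Q^b$ times the fraction of types consistent with $e$. The density of $\Pr_S$ with respect to $\Pr^*$ is at most $Q^{m'}\prod_e\Theta(e)$, where the product is over the pool.

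Under $\Pr_S$, given the plan, these factors are independent with mean $1+(Q^b-1)/C\le3/2$. Thus their product exceeds $2^{m'}$ with probability at most $(3/4)^{m'}$. Every event $\mathcal E$ on the labels and the partition therefore satisfies
$$\Pr\nolimits_S[\mathcal E]\le(3/4)^{m'}+(2Q)^m\Pr\nolimits^*[\mathcal E]. \tag{10}$$

Under $\Pr^*$, fix the labels and a value of $r$. We apply Proposition 4.4 to the $b$-sets of the partition, with $\mathcal L$ the set of tuples for which the event occurs. Given their unions, the consecutive tuples are independent. Each is uniform among at least
$$(w+1)^{-k}(k')^{k'b}\ge(w+1)^{-k}(3k)^{-s_0b}k^w \tag{11}$$
ordered partitions of its union. Those lying in $\mathcal L_{\mathcal Z}$ are determined by the following choices.

- The replaced positions and their replacements, in at most $(N_0+1)^k$ ways.
- The removed sets, in at most $\binom wb^d\le(3k)^{bd}$ ways. The new set $W$ and its context are now fixed.
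- The sets $Y$ and $H$, in at most $2^{s_0(b+1)}$ ways. The function $g_{Y,H}/\nu_{Y,H}$ is now fixed.
- A map $W\to[k]$ that is not tame for this function.

The function has mean at most one. Also, $a_Y$ vanishes on peaked vectors and $s_0L\le k$, so
$$g_{Y,H}\le Q^{s_0b}2^{Dw}\bar a\le2^{(D+2)w}\nu_{Y,H}.$$
By Proposition 4.2, there are at most $2^{-(1-7\gamma)w}k^w$ choices for the map.

Now divide by (11), and use that $(d+s_0)\log(6k)=o(k)$ and that $b$ is large. We find that Proposition 4.4 applies with $\varphi=2^{-(1-8\gamma)w}$.

We have $(1-8\gamma)(1-\gamma)(1-2\gamma)\ge1-11\gamma$ and $R\le2^{(1-12\gamma)mb}$. Summing over $r$ and using (10), the probability under $\Pr_S$ that the event occurs for at least a fraction $\eta'$ of the tuples is at most
$$(3/4)^{m'}+m^{O(1)}(4Q)^m\,2^{-\gamma mb}.$$
Since $\gamma b>L+2$, this tends to zero. As in the previous case, the event has probability at most $2\eta'$. □

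### 5.4 Obtaining Proposition 3.1

Split the left-hand side of (6) into the contribution of the regular pieces and a remainder. The remainder comes from peaked vectors and from the other pieces.

By the conditional independence used for (6), and by the definition of the random index $r$, the remainder equals $\mathbb E_S[F\cdot\mathbf 1_{\mathcal E}]$. Here $\mathcal E$ is the exceptional event of Proposition 5.2. Under $\Pr_S$ we have $F\le s_0$, so the remainder is at most $8s_0\eta'=\eta/4$.

Apply Proposition 5.1 to each regular piece, multiply by its mass, and collect the terms with the same set $T$. We obtain nonnegative functions $f_T$, with $|T|\le\tau k$ and independent of $S$, such that
$$\Big|\sum_Tf_T(S\cap T)-\mu(|S|-\lambda)\Big|\le\frac\eta4+\frac{4Q^k(2^k+1)}w\le\frac\eta2$$
for every pattern $S$. The last inequality holds because $b$ is large.

Dividing by $\mu\ge1/2$ gives (3), contrary to Proposition 4.1. This proves Proposition 3.1, and with it Theorem 2.2. □

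## 6 Conclusions

Table 1 lists the size needed to reach the bound $\mathrm{opt}_K$ on nonnegative costs, either exactly or within any fixed factor.

| Nodes visited exactly once | Sufficient size | Necessary size |
|---|---|---|
| a set $K$ of $s\to\infty$ nodes | $2^sn^3$ | $2^{s-o(s)}$ |
| all nodes (TDTSP) | $2^nn^2$ | $2^{n-o(n)}$ |

Table 1: Sizes of time-dependent relaxations.

Three comments are in order. First, the doubling of the layered graph used in [9] cannot be avoided asymptotically. A compact formulation can match the $n$-circuit$(K)$ subproblem, even within a constant factor, if and only if $|K|=O(\log n)$.

Second, there is no gradual trade-off between the exponent and the worst-case gap. With $2^nn^2$ inequalities the TDTSP is modeled exactly. With $(2-\varepsilon)^n$ inequalities, whatever variables and cuts are used, the gap is unbounded.

Third, the result has limits. It concerns linear formulations that do not depend on the costs, and it says nothing about the running time of algorithms. The proof gives no useful estimate of the $o(n)$ term, and the unbounded gap is not claimed for metric costs. Finally, the number of periods does not grow with $n$, but it does depend on $\varepsilon$ and $\rho$. We do not determine the base for a single period, that is, for the ATSP.

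## References

[1] H. Abeledo, R. Fukasawa, A. Pessoa and E. Uchoa. "The time dependent traveling salesman problem: polyhedra and algorithm", Mathematical Programming Computation, 5, 2013.

[2] B. Barak, M. Braverman, X. Chen and A. Rao. "How to compress interactive communication", SIAM Journal on Computing, 42, 2013.

[3] R. Bellman. "Dynamic programming treatment of the travelling salesman problem", Journal of the ACM, 9, 1962.

[4] N. Boland, J. Dethridge and I. Dumitrescu. "Accelerated label setting algorithms for the elementary resource constrained shortest path problem", Operations Research Letters, 34, 2006.

[5] G. Braun and S. Pokutta. "The matching polytope does not admit fully-polynomial size relaxation schemes", Proceedings of SODA, 2015.

[6] S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer. "Approximate constraint satisfaction requires large LP relaxations", Journal of the ACM, 63, 2016.

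[7] Y. Faenza, S. Fiorini, R. Grappe and H. R. Tiwary. "Extended formulations, nonnegative factorizations, and randomized communication protocols", Mathematical Programming, 153, 2015.

[8] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf. "Exponential lower bounds for polytopes in combinatorial optimization", Journal of the ACM, 62, 2015.

[9] M. T. Godinho, L. Gouveia and P. Pesneau. "On a time-dependent formulation and an updated classification of ATSP formulations", in Progress in Combinatorial Optimization, ISTE-Wiley, 2011.

[10] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. "Rectangles are nonnegative juntas", SIAM Journal on Computing, 45, 2016.

[11] M. Held and R. M. Karp. "A dynamic programming approach to sequencing problems", Journal of SIAM, 10, 1962.

[12] M. Jerrum and M. Snir. "Some exact complexity results for straight-line computations over semirings", Journal of the ACM, 29, 1982.

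[13] OpenAI. "Exponential PSD rank of positively shifted matching matrices", preprint, github.com/openai/math, 2026.

[14] N. Pelleriti and S. Pokutta. "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence", arXiv:2612.35578, 2026.

[15] J. C. Picard and M. Queyranne. "The time-dependent traveling salesman problem and its application to the tardiness problem in one-machine scheduling", Operations Research, 26, 1978.

[16] A. A. Razborov. "On the distributional complexity of disjointness", Theoretical Computer Science, 106, 1992.

[17] T. Rothvoss. "The matching polytope has exponential extension complexity", Journal of the ACM, 64, 2017.

[18] I. D. Shkredov. "On sets of large trigonometric sums", Izvestiya: Mathematics, 72, 2008.

[19] M. Talagrand. "Concentration of measure and isoperimetric inequalities in product spaces", Publications Mathématiques de l'IHÉS, 81, 1995.

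[20] M. Yannakakis. "Expressing combinatorial optimization problems by linear programs", Journal of Computer and System Sciences, 43, 1991.
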